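# A Short Proof of the Performance Bounds for Robust Multi-Task Feature Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust multi-task feature learning (rMTFL) fits a weight matrix as the sum of a row-sparse part, which carries shared features, and a column-sparse part, which carries outlier tasks. The main theorem of Gong, Ye and Zhang bounds its prediction and estimation errors and recovers both sparsity patterns. In this paper, we derive all of these conclusions, with the same constants and probability, from one inequality obtained by projecting the noise onto the range of the design. This replaces three lemmas and an oracle inequality, and it avoids an invalid independence claim. We also show that the theorem's restricted eigenvalue assumption, read literally, is never satisfied, so the printed statement is true for a trivial reason. Our derivation does not exploit this defect. It needs only the four inequalities that the original proof takes from the assumption, and a cap on the constants that their definition implies. Finally, we obtain bounds of the same form under a deterministic condition that can be satisfied.

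**Categories and Subject Descriptors**

G.3 [**Probability and Statistics**]: Correlation and regression analysis

**General Terms**

Theory

**Keywords**

Multi-task learning, group Lasso, restricted eigenvalues, support recovery

## 1. INTRODUCTION

Multi-task learning fits several regression problems together in order to profit from their common structure. When all tasks use the same few features, the group Lasso enjoys prediction, estimation and selection guarantees [9]. When some tasks depart from the common structure, one can write the weight matrix as a sum of two components and penalize each separately [8, 4, 5].

The rMTFL estimator of Gong, Ye and Zhang [5] is of the second kind. Its main guarantee is Theorem 3 of [5], whose proof adapts the Lasso analysis of [3, 9]. The noise is compared with each penalty and absorbed by a decomposability lemma. This gives an oracle inequality, to which a restricted eigenvalue assumption is applied.

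In this paper, we observe that the noise need not be compared with the penalties at all. The prescribed regularization parameters are large enough to cover the noise of unpenalized least squares in every coordinate at once. Our contributions are the following:

(1) We give a short derivation of every conclusion of the main theorem, with unchanged regularization parameters, constants and probability (Theorem 1). Its only probabilistic tool is Markov's inequality with the chi-squared moment generating function.

(2) We prove the theorem exactly as printed (Theorem 2). The original proof applies its assumption to the estimation error without showing that the error lies in the restricted set. The printed statement survives this gap because the assumption is contradictory.

(3) We supply a satisfiable condition on the design and the true weights that yields bounds of the same form, with no hypothesis on the error (Theorem 3). This supplement is not used in (1) or (2).

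**Organization:** Section 2 recalls the estimator and Section 3 states the results. Section 4 compares them with earlier work, Section 5 examines the hypotheses through examples, and Section 6 concludes. The proofs are in the Appendix.

**Notations:** For a matrix $A$, we write $\mathbf a^j$ for row $j$, $\mathbf a_i$ for column $i$, $A^{\mathcal J}$ for the rows indexed by $\mathcal J$, and $\mathrm{vec}(A)$ for the stacked columns. The complement of $\mathcal J$ is $\mathcal J_\perp$. We use the Euclidean norm $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and $\|A\|_{1,2}=\sum_j\|\mathbf a^j\|$. The matrix $E_{ji}$ has a one in position $(j,i)$ and zeros elsewhere.

## 2. THE FORMULATION

There are $m\ge2$ tasks. Task $i$ has a fixed data matrix $X_i\in\mathbb R^{d\times n}$, whose rows have unit norm, and a response $\mathbf y_i\in\mathbb R^n$. Let $X\in\mathbb R^{dm\times mn}$ be block diagonal with blocks $X_i$, and let $\mathbf y$ stack the responses. For $A\in\mathbb R^{d\times m}$, define the seminorm

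$$\|A\|_X=\frac{\|X^T\mathrm{vec}(A)\|}{\sqrt{mn}},\qquad\text{so that}\qquad \|E_{ji}\|_X=\frac1{\sqrt{mn}}. \tag{1}$$

The rMTFL estimator is any optimal solution $(\hat P,\hat Q)$ of

$$\min_{P,Q\in\mathbb R^{d\times m}}\ \frac1{mn}\left\|X^T\mathrm{vec}(P+Q)-\mathbf y\right\|^2+\Omega(P,Q), \tag{2}$$

where $\Omega(P,Q)=\lambda_1\|P\|_{1,2}+\lambda_2\|Q^T\|_{1,2}$. We put $\hat W=\hat P+\hat Q$.

## 3. THEORETICAL ANALYSIS

### 3.1 Basic Assumption

We work throughout in the setting of [5]. The responses follow

$$\mathbf y=X^T\mathrm{vec}(W^\star)+\boldsymbol\delta,\qquad W^\star=P^\star+Q^\star, \tag{3}$$

where $\boldsymbol\delta$ has independent $N(0,\sigma^2)$ entries and $\sigma>0$. Let $\mathcal J$ index the nonzero rows of $P^\star$ and $\mathcal K$ the nonzero columns of $Q^\star$. Fix $1\le r\le d$ and $1\le c\le m$ with $|\mathcal J|\le r$ and $|\mathcal K|\le c$. For some $t>0$, the regularization parameters obey

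$$\lambda_1,\lambda_2\ge\alpha=\frac{2\sigma}{mn}\sqrt{dm+t}, \tag{4}$$

and the permitted failure probability is

$$\varepsilon=\exp\left(-\frac12\left(t-dm\log\left(1+\frac t{dm}\right)\right)\right)<1. \tag{5}$$

### 3.2 Theoretical Bounds

Given positive numbers $\kappa_1,\kappa_2,\beta_1,\beta_2$, put

$$a=\frac{\lambda_1\sqrt r}{\kappa_1}+\frac{\lambda_2\sqrt c}{\kappa_2},\qquad b_1=\frac{2a(\beta_1+1)\sqrt r}{\kappa_1},\qquad b_2=\frac{2a(\beta_2+1)\sqrt c}{\kappa_2}.$$

In this notation, Eqs. (21)–(29) of [5] are the following three conclusions.

**(C1) Prediction.** $\|\hat W-W^\star\|_X^2\le(2a)^2$.

**(C2) Estimation.** $\|\hat P-P^\star\|_{1,2}\le b_1$ and $\|\hat Q^T-Q^{\star T}\|_{1,2}\le b_2$.

**(C3) Recovery.** If $\|(\mathbf p^\star)^j\|>2b_1$ for all $j\in\mathcal J$ and $\|\mathbf q^\star_i\|>2b_2$ for all $i\in\mathcal K$, then

$$\{j:\|\hat{\mathbf p}^j\|>b_1\}=\mathcal J,\qquad \{i:\|\hat{\mathbf q}_i\|>b_2\}=\mathcal K.$$

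The original proof uses its restricted eigenvalue assumption only to assert four inequalities for the *error pair* $(\Gamma_P,\Gamma_Q)=(\hat P-P^\star,\hat Q-Q^\star)$; see the derivation of Eqs. (40)–(43) in [5]. They are

$$\kappa_1\|\Gamma_P^{\mathcal J}\|_F\le\|\Gamma_P+\Gamma_Q\|_X,\qquad \kappa_2\|(\Gamma_Q^T)^{\mathcal K}\|_F\le\|\Gamma_P+\Gamma_Q\|_X, \tag{6}$$

$$\|\Gamma_P^{\mathcal J_\perp}\|_{1,2}\le\beta_1\|\Gamma_P^{\mathcal J}\|_{1,2},\qquad \|(\Gamma_Q^T)^{\mathcal K_\perp}\|_{1,2}\le\beta_2\|(\Gamma_Q^T)^{\mathcal K}\|_{1,2}. \tag{7}$$

Our first theorem is the passage from these inequalities to the conclusions, which is the substance of the main theorem.

**THEOREM 1.** *With probability at least $1-\varepsilon$, the following holds for every optimal solution of Eq. (2), all $\beta_1,\beta_2>0$ and all $0<\kappa_1,\kappa_2\le2/\sqrt{mn}$. If the error pair satisfies Eq. (6), then (C1) holds. If it also satisfies Eq. (7), then (C2) and (C3) hold.*

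We next recall how the constants are defined in [5].

**ASSUMPTION 1** ([5]). *Given $\beta_1,\beta_2>0$, let $\mathcal R$ be the set of all pairs $(\Gamma_P,\Gamma_Q)$ of nonzero $d\times m$ matrices satisfying Eq. (7). The following minima exist and are positive:*

$$\kappa_1=\min_{\mathcal R}\frac{\|\Gamma_P+\Gamma_Q\|_X}{\|\Gamma_P^{\mathcal J}\|_F},\qquad \kappa_2=\min_{\mathcal R}\frac{\|\Gamma_P+\Gamma_Q\|_X}{\|(\Gamma_Q^T)^{\mathcal K}\|_F}. \tag{8}$$

The notation of [5] also permits a reading in which the minima range over all index sets of sizes at most $r$ and $c$. Our arguments apply to both readings.

The cap $2/\sqrt{mn}$ in Theorem 1 is automatic for constants defined in this way. By Eq. (1), both ratios in Eq. (8) equal $2/\sqrt{mn}$ at the pair $(E_{ji},E_{ji})$ with $j\in\mathcal J$ and $i\in\mathcal K$. The cap therefore also holds if $\mathcal R$ is replaced by any other set containing such a pair.

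**THEOREM 2** (Theorem 3 of [5], as printed). *Under Assumption 1, with probability at least $1-\varepsilon$, every optimal solution of Eq. (2) satisfies (C1), (C2) and (C3).*

If one grants that the error pair belongs to $\mathcal R$, as [5] tacitly does, then Theorem 2 is immediate from Theorem 1. Without granting this, Theorem 2 is still true, but vacuously: the pair $(E_{ji},-E_{ji})$ makes both minima zero. Section 5.1 shows that no other condition on the design could remove this defect. Theorem 1 has no such defect, because it constrains only the actual error pair.

### 3.3 A Satisfiable Deterministic Condition

On the block $\mathcal J\times\mathcal K$, the data see only the sum of the two components. Let $\bar P$ and $\bar Q$ be $P^\star$ and $Q^\star$ with this block set to zero. The next condition asks that the remaining entries be spread out.

**ASSUMPTION 2.** *(i) For some $\kappa>0$, we have $\|A\|_X\ge\kappa\|A\|_F$ for all $A$.*

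*(ii) The rows of $\bar P$ in $\mathcal J$ and the columns of $\bar Q$ in $\mathcal K$ are nonzero. Scaling them to unit length gives matrices $\bar U$ and $\bar V$ with*

$$\lambda_1\max_i\|\bar{\mathbf u}_i\|\le\frac{\lambda_2}2,\qquad \lambda_2\max_j\|\bar{\mathbf v}^j\|\le\frac{\lambda_1}2. \tag{9}$$

**THEOREM 3.** *Under Assumption 2, take*

$$\kappa_1=\kappa_2=\kappa,\qquad \beta_1=\beta_2=\frac{\lambda_1\sqrt r+\lambda_2\sqrt c}{\min(\lambda_1,\lambda_2)}.$$

*With probability at least $1-\varepsilon$, every optimal solution of Eq. (2) satisfies (C1)–(C3) with $(P^\star,Q^\star)$ replaced by a pair $(P^\circ,Q^\circ)$. This pair may depend on the solution, has sum $W^\star$, and agrees with $(P^\star,Q^\star)$ outside $\mathcal J\times\mathcal K$. If $P^\star$ and $Q^\star$ vanish on that block, then $(P^\circ,Q^\circ)=(P^\star,Q^\star)$.*

The replacement affects neither (C1) nor the sets recovered in (C3). It suffices to check the signal condition of (C3) on $\bar P$ and $\bar Q$. Note that part (i) of Assumption 2 requires $n\ge d$.

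## 4. RELATED WORK

The closest work is [5], whose analysis parallels that of Chen, Zhou and Ye [4]. We know of no other proof of its main theorem. Our argument relates to earlier ones as follows:

(1) The proof in [5] uses a decomposability lemma, a lemma on Gaussian sums, a tail bound based on Wallace's inequality, and an oracle inequality (its Theorem 2). We use none of them. We compare the objective with its value at the truth and bound the noise once, for the sum of the components. The final passage from (C1) to (C2) and (C3) is the same in substance as in [5], and the thresholding idea already appears in [9].

(2) The proof in [5] treats the entries of $X\boldsymbol\delta$ as independent. Their covariance is $\sigma^2XX^T$, so this is valid only when every $X_i$ has orthonormal rows. Section 5.2 shows that the resulting oracle inequality is false at the stated probability. The squared norm of the projected noise, divided by $\sigma^2$, is chi-squared for every design.

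(3) Projecting the noise is the textbook analysis of ordinary least squares [10], and our tail estimate is the usual Chernoff bound. Bellec [2] studies penalized estimators through a noise term and a penalty-induced bias, and notes that normalization caps the compatibility constant of the Lasso. What we add is that, under Eq. (4), such a cap lets the bias bound $a$ absorb the entire least squares noise.

(4) It is well known that separating two structured components requires some form of incoherence [1, 7]. Eq. (9) is a condition of this type. The proof of Theorem 3 uses the standard device of controlling off-support mass by a subgradient with slack; see, for instance, [6].

## 5. EXAMPLES

These examples explain the hypotheses and are not used in the proofs.

### 5.1 No Condition on the Design Suffices

Fix any design and any $P^\star,Q^\star\ne0$, and take $j\in\mathcal J$, $i\in\mathcal K$. For all large $s$, the pair $(P^\star+sE_{ji},\,Q^\star-sE_{ji})$ has the same sets $\mathcal J,\mathcal K$ and generates the same responses. Comparison with $(0,0)$ in Eq. (2) gives $\lambda_1\|\hat P\|_{1,2}\le\|\mathbf y\|^2/(mn)$. Hence, for fixed $b_1$, the probability of (C2) for the shifted pair tends to zero as $s\to\infty$.

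Thus no satisfiable condition on the design and the nonempty sets $\mathcal J,\mathcal K$ alone implies (C2) with constants independent of the weights.

### 5.2 The Cap Cannot Be Dropped

Take $m=2$, $n=1$, $\sigma=1$, $d\ge3$ and $t=2d$, and let $X_1=X_2=\mathbf 1$ be the all-ones column. Then $\alpha=2\sqrt d$ and $\varepsilon=(2/e)^d$. Choose $\lambda_1=\lambda_2=\alpha$, $r=1$, $c=2$ and $P^\star=0$, and let every entry of $Q^\star$ be $1/d$. Then $y_i=1+\delta_i$.

For a pair $(P,Q)$ with fitted vector $\mathbf f=(P+Q)^T\mathbf 1\in\mathbb R^2$,

$$\Omega(P,Q)\ge2\sqrt d\,\|P^T\mathbf 1\|+2\|Q^T\mathbf 1\|_1\ge2\|\mathbf f\|_1,$$

with equality throughout exactly when $P=0$ and $Q=\mathbf 1\mathbf f^T/d$. So $\hat P=0$ and $\hat Q=\mathbf 1\hat{\mathbf f}^T/d$, where $\hat{\mathbf f}$ is $\mathbf y$ soft-thresholded at level $2$.

The error pair always satisfies Eqs. (6) and (7) with $\kappa_1=\kappa_2=\sqrt{d/2}$, which gives $a=4+2\sqrt2$. The prediction error is unbounded and its law does not depend on $d$. Therefore (C1) fails with a fixed positive probability, while $\varepsilon\to0$ as $d\to\infty$.

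Theorem 2 of [5], combined with Eq. (6), would give (C1) with no cap. This example therefore also refutes that intermediate theorem.

### 5.3 Assumption 2 Can Be Met

Let $n=d$, $X_i=I$, $\lambda_1=\lambda_2$, $|\mathcal J|=r$ and $|\mathcal K|=c$, with $m-c\ge4r$ and $d-r\ge4c$. Let $P^\star$ equal $M>0$ on $\mathcal J\times\mathcal K_\perp$ and $Q^\star$ equal $M$ on $\mathcal J_\perp\times\mathcal K$, with zeros elsewhere. The maxima in Eq. (9) are $\sqrt{r/(m-c)}$ and $\sqrt{c/(d-r)}$, so Assumption 2 holds with $\kappa=1/\sqrt{mn}$. Since $b_1$ and $b_2$ do not depend on $M$, the signal condition of (C3) holds for large $M$.

## 6. CONCLUSIONS

The rMTFL bounds, with their original constants and probability, follow from a projection of the noise and the inequalities that the original proof applies to the error. The printed assumption is contradictory, and an incoherence condition can replace it for designs of full rank. We have not addressed deterministic conditions for $n<d$.

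## APPENDIX

We begin with the one lemma that is needed. Throughout, $\Delta=\hat W-W^\star$ and $\rho=\|\Delta\|_X$.

**LEMMA 1.** *With probability at least $1-\varepsilon$, every optimal solution of Eq. (2) and every pair $(P,Q)$ with $P+Q=W^\star$ satisfy*

$$\rho^2\le\alpha\sqrt{mn}\,\rho+\Omega(P,Q)-\Omega(\hat P,\hat Q). \tag{10}$$

PROOF. Let $\Pi$ be the orthogonal projection onto the range of $X^T$. Then $\|\Pi\boldsymbol\delta\|^2/\sigma^2$ is chi-squared with at most $dm$ degrees of freedom. Apply Markov's inequality to $\exp(s\|\Pi\boldsymbol\delta\|^2/\sigma^2)$ with $2s=t/(dm+t)$:

$$\Pr\left(\|\Pi\boldsymbol\delta\|^2>\sigma^2(dm+t)\right)\le e^{-s(dm+t)}(1-2s)^{-dm/2}=\varepsilon.$$

Comparing the objective at $(\hat P,\hat Q)$ and at $(P,Q)$, and expanding the square, gives

$$\rho^2\le\frac2{mn}\left\langle\Pi\boldsymbol\delta,\,X^T\mathrm{vec}(\Delta)\right\rangle+\Omega(P,Q)-\Omega(\hat P,\hat Q).$$

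When $\|\Pi\boldsymbol\delta\|\le\sigma\sqrt{dm+t}$, the Cauchy–Schwarz inequality bounds the first term on the right by $\alpha\sqrt{mn}\,\rho$. □

**Proof of Theorem 1:**

PROOF. Work on the event of Lemma 1. Since $P^\star$ vanishes outside the rows in $\mathcal J$, the triangle inequality, the Cauchy–Schwarz inequality and Eq. (6) give

$$\|P^\star\|_{1,2}-\|\hat P\|_{1,2}\le\|\Gamma_P^{\mathcal J}\|_{1,2}\le\frac{\sqrt r}{\kappa_1}\,\rho. \tag{11}$$

The same holds for $Q^T$ with $\mathcal K,c,\kappa_2$. Thus $\Omega(P^\star,Q^\star)-\Omega(\hat P,\hat Q)\le a\rho$. By Eq. (4) and the cap on $\kappa_1,\kappa_2$, each of the two summands of $a$ is at least $\alpha\sqrt{mn}/2$. So Eq. (10) gives $\rho^2\le2a\rho$, which proves (C1).

By Eqs. (7) and (11), $\|\Gamma_P\|_{1,2}\le(\beta_1+1)\sqrt r\,\rho/\kappa_1\le b_1$. In particular, each row of $\hat P$ is within $b_1$ of the corresponding row of $P^\star$. Its norm is therefore at most $b_1$ if the true row is zero, and greater than $b_1$ if the true row has norm greater than $2b_1$. The same argument for $Q^T$ completes (C2) and (C3). □

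**Proof of Theorem 2:**

PROOF. If the minima in Eq. (8) exist, then $\mathcal R$ contains a pair. Both of its matrices are nonzero, so Eq. (7) forces both of its index sets to be nonempty. Choose $j$ in the first and $i$ in the second. Then $(E_{ji},-E_{ji})\in\mathcal R$, which gives $\kappa_1=\kappa_2=0$. Hence Assumption 1 never holds, and the implication is true. □

**Proof of Theorem 3:**

PROOF. Work on the event of Lemma 1. Taking $A=E_{11}$ in Assumption 2 shows that $\kappa\le1/\sqrt{mn}$, so again $\alpha\sqrt{mn}\le a$.

The entries $\hat p_{ji}$ and $\hat q_{ji}$ never have opposite signs. Otherwise, moving both slightly toward zero by the same amount would preserve the fit and lower the penalty. So $\hat p_{ji}=\theta_{ji}\hat w_{ji}$ for some $\theta_{ji}\in[0,1]$. Define

$$p^\circ_{ji}=\theta_{ji}w^\star_{ji},\qquad q^\circ_{ji}=(1-\theta_{ji})w^\star_{ji}\qquad\text{on }\mathcal J\times\mathcal K,$$

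and let $(P^\circ,Q^\circ)$ agree with $(P^\star,Q^\star)$ elsewhere. This pair has sum $W^\star$, and it vanishes on the block if $W^\star$ does. By Assumption 2(ii), the nonzero rows of $P^\circ$ and nonzero columns of $Q^\circ$ are still indexed by $\mathcal J$ and $\mathcal K$.

Put $s_1=\sum_{j\notin\mathcal J}\|\hat{\mathbf p}^j\|$ and $s_2=\sum_{i\notin\mathcal K}\|\hat{\mathbf q}_i\|$. For $j\in\mathcal J$, the entry $\hat p_{ji}-p^\circ_{ji}$ equals $\theta_{ji}\Delta_{ji}$ if $i\in\mathcal K$, and $\Delta_{ji}-\hat q_{ji}$ otherwise. Hence

$$(\hat P-P^\circ)^{\mathcal J}=D-H,\qquad \|D\|_F\le\|\Delta\|_F\le\rho/\kappa,\qquad \|H^T\|_{1,2}\le s_2, \tag{12}$$

where $H$ is $\hat Q^{\mathcal J}$ with its columns in $\mathcal K$ set to zero.

Let $U$ be $(P^\circ)^{\mathcal J}$ with its rows scaled to unit length. Then $\|U\|_F\le\sqrt r$. Each row of $P^\circ$ is at least as long as the corresponding row of $\bar P$, so $\|\mathbf u_i\|\le\|\bar{\mathbf u}_i\|$ for $i\notin\mathcal K$. Moreover,

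$$\|\hat P\|_{1,2}\ge s_1+\langle U,\hat P^{\mathcal J}\rangle=s_1+\|P^\circ\|_{1,2}+\langle U,D-H\rangle.$$

Eqs. (9) and (12) now give

$$\lambda_1\left(\|P^\circ\|_{1,2}-\|\hat P\|_{1,2}\right)\le\frac{\lambda_1\sqrt r}{\kappa}\,\rho+\frac{\lambda_2s_2}2-\lambda_1s_1.$$

Add the symmetric inequality for $Q^T$ and apply Eq. (10) to $(P^\circ,Q^\circ)$:

$$\rho^2+\tfrac12(\lambda_1s_1+\lambda_2s_2)\le2a\rho.$$

This proves (C1). Since $2a\rho-\rho^2\le a^2$, it also gives $s_1+s_2\le2a^2/\min(\lambda_1,\lambda_2)=2a\beta_1/\kappa$. By Eq. (12),

$$\|\hat P-P^\circ\|_{1,2}\le\sqrt r\left(\frac\rho\kappa+s_2\right)+s_1\le\frac{2a(\beta_1+1)\sqrt r}{\kappa}=b_1.$$

The bound for $Q^T$ is symmetric, which proves (C2). Then (C3) follows as in the proof of Theorem 1. □
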